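# A short analysis of perturbed predictor corrector algorithms, with a corrected rate estimate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bonnans, Pola and Rébaï analyzed two predictor corrector algorithms for monotone linear complementarity problems, in which the linearized complementarity equation is solved with an error. We give a short, self-contained proof of their complexity bounds, for a starting point that is feasible or dominates a solution. We also prove their asymptotic linear rate in small neighborhoods, assuming as they do that a strictly complementary solution exists. One inequality, which compares the affine step with the displacement to a solution, yields both the infeasible complexity and the rate.

Their rate estimate for large neighborhoods is false as stated in high dimension. We give a counterexample, and prove the estimate with an error tolerance of order $n^{-3/2}$ instead of $n^{-1}$. This exponent is optimal.

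**Key-words:** Linear complementarity problems, interior point methods, inexact Newton step, predictor corrector algorithm, polynomial complexity, asymptotic rate.

## 1. Introduction.

The predictor corrector method of Mizuno, Todd and Ye [8] has polynomial complexity, and it converges quadratically on monotone problems that have a strictly complementary solution [10]. Bonnans, Pola and Rébaï [2] asked how much of this survives when the Newton equations are solved inexactly. Their answer consists of two theorems, for small and large neighborhoods of the central path. Each gives a feasible complexity bound, an infeasible one, and an asymptotic rate. Gondzio [4] later obtained complexity bounds for feasible methods of quadratic programming with errors in the same equation.

The proof in [2] treats infeasibility and asymptotics separately. The first part rests on estimates from [3, 7]. The second uses the orders of magnitude of the variables, from [3], and an expansion of the Newton direction in terms of orthogonal projections.

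We replace both parts by one inequality. It bounds the second order term of the affine step in terms of the error and of a relative distance $\Delta$ to the solution set. A dominating start gives $\Delta=O(n)$, and hence the complexity. Strict complementarity gives $\Delta\to0$, by comparison with a limit point of the iterates, and hence the rate. No projection, error bound or outside result is needed.

Five of the six assertions of [2] are proved here with the same or better constants. The sixth, Theorem 2.2(iii) of [2], cannot be proved as stated, because it fails for large $n$. We recover it for $n\le2/\nu^4$, where $\nu$ is the neighborhood parameter, and give a version valid in every dimension. All these comments refer to the 1995 report.

Several ingredients are known, although we prove them all. Lemma 3.1 is the product estimate of [6, 8]. The interpolated point in Lemma 3.3 is a standard tool for infeasible methods (see [3]), and the strict complementarity of limit points goes back to Güler and Ye [5]. The exchange of variables in Lemma 3.2 comes from [1]. To our recollection, Potra and Sheng [9] compare the predictor with the displacement to a solution in their local analysis for semidefinite programming. Our treatment of the centering steps follows [2]. What we add is the use of a single comparison for both the global and the local results, together with the counterexample and the correction.

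Section 2 states the results, Section 3 proves the two theorems, and Section 4 gives the counterexample.

**Conventions.** Products, quotients, square roots and inequalities of vectors are componentwise. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. Iteration bounds are rounded up to an integer.

## 2. Main results.

We consider the problem
$$xs=0,\qquad Qx+Rs=h,\qquad x,s\ge0, \tag{LCP}$$
where $h\in\mathbb R^n$ and the $n\times n$ matrices $Q,R$ satisfy
$$Qu+Rv=0\ \Longrightarrow\ u^Tv\ge0. \tag{1}$$
Let $\mathcal S$ be its solution set and $\mathcal S^0=\{(x,s)\in\mathcal S:x+s>0\}$.

Fix $x^0,s^0>0$ and $\mu_0>0$, and put $g=(h-Qx^0-Rs^0)/\mu_0$. The start is *feasible* if $g=0$. It *dominates* a solution $(x^*,s^*)$ if $x^0\ge x^*$ and $s^0\ge s^*$. By a *point* we mean a triple $(x,s,\mu)$ with
$$x,s>0,\qquad 0<\mu\le\mu_0,\qquad Qx+Rs=h-\mu g .$$
Writing $w=xs/\mu$, the small and large neighborhoods are the sets of points
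$$\mathcal V_\alpha=\{\|w-\mathbf 1\|\le\alpha\},\qquad \mathcal N_\nu=\{\nu\mathbf 1\le w\le\nu^{-1}\mathbf 1\}.$$
The Newton direction with error $\eta$ is defined by
$$su+xv=\mu(\gamma\mathbf 1-w+\eta),\qquad Qu+Rv=(1-\gamma)\mu g. \tag{2}$$

**Algorithm GPC.** Given a neighborhood $\mathcal G$ containing $(x^0,s^0,\mu_0)$, and $\mu_\infty>0$, repeat the following two steps until $\mu<\mu_\infty$.

- *Corrector.* Solve (2) with $\gamma=1$, and move to $(x+\theta^cu,\,s+\theta^cv,\,\mu)$.
- *Predictor.* Solve (2) with $\gamma=0$ at the new point. Move along $(x+\theta u,\,s+\theta v,\,(1-\theta)\mu)$ up to the largest $\theta^a$ for which the segment stays in $\mathcal G$.

Let $\mu_k$ be the value of $\mu$ after $k$ iterations, and let $L=\log_2(\mu_0/\mu_\infty)$. If the segment stays in $\mathcal G$ for all $\theta<1$, then $\theta=1$ gives an exact solution and the run ends. Asymptotic statements concern infinite runs, with the stopping test removed.

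**Algorithm SPC.** Take $\mathcal G=\mathcal V_\alpha$ with $0<\alpha\le1/2$, and $\theta^c=1$. The errors satisfy $\|\eta\|\le\epsilon_c\alpha$ in the corrector and $\|\eta\|\le\epsilon_a\alpha$ in the predictor.

**Theorem 2.1.** *Suppose that $\epsilon_c\le1/12$, or that $\epsilon_c\le1/4$ and $\alpha\le1/4$. Suppose that the start is feasible or dominates a solution. Then SPC is well defined, and:*

*(i) If the start is feasible and $\epsilon_a\le1/4$, it stops within $3\sqrt{n/\alpha}\,L$ iterations.*

*(ii) If $\epsilon_a=O(n)$, it stops within $O(nL)$ iterations.*

*(iii) If $\mathcal S^0\ne\emptyset$, $\beta\in(0,1)$ and*
$$\epsilon_a\Big(1+(1-\beta)\sqrt{4+\epsilon_a^2/2}\Big)<\frac{\beta}{2(1-\beta)}, \tag{3}$$
*then $\mu_{k+1}\le\beta\mu_k$ for all large $k$. In particular, $\beta=1/2$ is allowed when $\epsilon_a\le1/5$.*

**Algorithm LPC.** Take $\mathcal G=\mathcal N_\nu$ with $0<\nu\le1/2$. The errors satisfy $\|\eta\|_\infty\le\epsilon_c$ in the corrector and $\|\eta\|_\infty\le\epsilon_a$ in the predictor. The corrector steplength is
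$$\theta^c=\min\Big\{1,\ \frac{\mu}{2\|uv\|_\infty}\Big(\frac12-\|\eta\|_\infty\Big)\Big\}. \tag{4}$$

**Theorem 2.2.** *Suppose that $\epsilon_c\le1/4$, and that the start is feasible or dominates a solution. Then LPC is well defined, and:*

*(i) If the start is feasible and $\epsilon_a\le1/4$, it stops within $10nL/\nu$ iterations.*

*(ii) If $\epsilon_a=O(\sqrt n)$, it stops within $O(n\sqrt n\,L)$ iterations.*

*(iii) If $\mathcal S^0\neq\emptyset$, $\beta\in(0,1)$ and the predictor errors satisfy*
$$\|\eta\|\le\frac{\nu^2\beta}{40(1-\beta)n}, \tag{5}$$
*then $\mu_{k+1}\le\beta\mu_k$ for all large $k$. Condition (5) holds if $\epsilon_a\le\nu^2\beta/(40(1-\beta)n^{3/2})$.*

In parts (ii), the constants depend only on $\alpha$ or $\nu$ and on the constant in the hypothesis on $\epsilon_a$.

Theorem 2.2(i) improves the bound $16nL/\nu^3$ of [2]. In place of (5), Theorem 2.2(iii) of [2] assumes
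$$\epsilon_a\le\frac{\nu^4\beta}{40\sqrt2\,(1-\beta)n} \tag{6}$$
and asserts that $\limsup\mu_{k+1}/\mu_k\le\beta$. Condition (6) implies (5) when $n\le2/\nu^4$. It also implies (5) for every $n$ if $\epsilon_a$ bounds the Euclidean norm of the error. In general, however, it is not sufficient.

**Proposition 2.3.** *Let $M\ge10$ be an integer and $n=2(M^2+1)$. There is a monotone problem of dimension $n$ with $\mathcal S^0\ne\emptyset$, and a run of LPC from a feasible start with $\nu=1/2$, $\epsilon_c=1/4$ and $\epsilon_a=72n^{-3/2}$, such that $\mu_{k+1}=\mu_k/2$ for every $k$.*

For $\beta=1/3$ and $M\ge10^5$, this run satisfies (6) but violates the asserted rate. It also shows that the exponent $3/2$ in Theorem 2.2(iii) cannot be lowered.

## 3. Proof of main results.

### 3.1. Preliminary results.

Throughout, $\phi=\sqrt w$ and $z=uv/\mu$, where $(u,v)$ solves (2).

**Lemma 3.1.** *At any point, suppose that $QU+RV=0$ and $sU+xV=\mu f$. Then $\bar U=\phi U/x$ and $\bar V=\phi V/s$ satisfy $\bar U\bar V=UV/\mu$ and*
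$$\|\bar U\|,\|\bar V\|\le\|f/\phi\|,\qquad \|\bar U\bar V\|\le\frac{\|f/\phi\|^2}{\sqrt8},\qquad \|\bar U\bar V\|_\infty\le\frac{\|f/\phi\|^2}{4}.$$

*Proof.* Direct computation gives $\bar U\bar V=UV/\mu$ and $\bar U+\bar V=f/\phi$. By (1), $\bar U^T\bar V\ge0$, which gives the first bound. Since $ab\le(a+b)^2/4$, the positive entries of $\bar U\bar V$ have sum at most $\|f/\phi\|^2/4$. The absolute values of the negative entries have no larger sum. The other two bounds follow. □

Taking $f=0$ shows that the square system (2) is nonsingular. The lemma applies to every corrector direction. When $g=0$ it also applies to the predictor direction, for which, on $\mathcal N_\nu$,
$$\|f/\phi\|=\|\eta/\phi-\phi\|\le(\sqrt n+\|\eta\|)/\sqrt\nu. \tag{7}$$

By (2), a step of length $\theta$ changes $w$ into
$$(1-\theta)w+\theta\mathbf 1+\theta\eta+\theta^2z\quad\text{(corrector)},\qquad w+\frac{\theta\eta+\theta^2z}{1-\theta}\quad\text{(predictor)}. \tag{8}$$
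As long as this vector stays positive along the step, so do $x$ and $s$, by continuity.

Let $\|\cdot\|_{\mathcal G}$ be the Euclidean norm for SPC and the maximum norm for LPC. We say that a point has *margin* $m$ if the inequalities defining $\mathcal G$ hold on the whole $\|\cdot\|_{\mathcal G}$-ball of radius $m$ around $w$. For a predictor step from such a point and $0<\theta<1$, (8) gives
$$\theta\|\eta\|_{\mathcal G}+\theta^2\|z\|_{\mathcal G}\le(1-\theta)m\quad\Longrightarrow\quad\theta^a\ge\theta, \tag{9}$$
because the inequality on the left persists when $\theta$ decreases. If $\theta^a\ge\theta$ at every iteration, then $\mu_k<2^{-k\theta}\mu_0$ for $k\ge1$, so that $L/\theta$ iterations suffice.

It therefore remains to find the margin left by the corrector, and to bound $z$ in the predictor.

### 3.2. Comparison with a solution and asymptotic analysis.

When $\mathcal S\neq\emptyset$, define
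$$\Delta=\Delta(x,s)=\inf_{(x^*,s^*)\in\mathcal S}\Big\|\mathbf 1-\frac{x^*}{x}-\frac{s^*}{s}\Big\|.$$

**Lemma 3.2.** *Let $\mathcal S\ne\emptyset$. At a point of $\mathcal N_\nu$, the predictor direction satisfies*
$$\nu\|z\|\le t+\frac{t^2}{\sqrt8}+(1+t)\Delta,\qquad\text{where } t=\|\eta\|+\Delta. \tag{10}$$

*Proof.* Fix $(x^*,s^*)\in\mathcal S$, and put $r=\mathbf 1-x^*/x-s^*/s$ and $t'=\|\eta\|+\|r\|$. Exchanging the $i$th entries within each of the pairs $(x,s)$, $(u,v)$, $(x^*,s^*)$, together with the $i$th columns of $Q$ and $R$, preserves (1), (2), $r$ and $z$. We may therefore assume that $s^*=0$, so that $x-x^*=xr$.

The difference between the full step and the solution is $(U,V)=(u+xr,\ v+s)$. It satisfies
$$QU+RV=0,\qquad sU+xV=\mu(\eta+wr).$$
Thus Lemma 3.1 applies, with $\|f/\phi\|=\|\eta/\phi+\phi r\|\le t'/\sqrt\nu$. Moreover,
$$z=(\bar U-\phi r)(\bar V-\phi)=\bar U\bar V-\phi\bar U-\phi r\bar V+wr .$$
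Since $\|\phi\|_\infty\le1/\sqrt\nu$, the norms of these four terms, multiplied by $\nu$, are at most $t'^2/\sqrt8$, $t'$, $t'\|r\|$ and $\|r\|$. Now take the infimum over $\mathcal S$. □

**Lemma 3.3.** *Let $\mathcal S\neq\emptyset$ and $(x^0,s^0,\mu_0)\in\mathcal N_\nu$.*

*(i) $\Delta$ is bounded on $\mathcal N_\nu$. If the start dominates a solution, then $\Delta\le\sqrt n+2n/\nu^2$ on $\mathcal N_\nu$.*

*(ii) If $\mathcal S^0\ne\emptyset$, then $\Delta\to0$ along every sequence in $\mathcal N_\nu$ with $\mu\to0$.*

*Proof.* Take $(x^*,s^*)\in\mathcal S$ and $\rho\ge1$ with $(x^*,s^*)\le\rho(x^0,s^0)$. Given a point of $\mathcal N_\nu$, put $\tau=\mu/\mu_0$ and
$$(\hat x,\hat s)=\tau(x^0,s^0)+(1-\tau)(x^*,s^*).$$
For each $i$, one of $x_i^*,s_i^*$ vanishes, so $\hat x\hat s\le\rho\tau x^0s^0\le(\rho\mu/\nu)\mathbf 1$. Also $Q\hat x+R\hat s=Qx+Rs$. Applying (1) to $(x-\hat x,s-\hat s)$ gives
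$$s^T\hat x+x^T\hat s\le x^Ts+\hat x^T\hat s\le2\rho n\mu/\nu .$$
On the left, use first $(\hat x,\hat s)\ge\tau(x^0,s^0)$, and then $(\hat x,\hat s)\ge(x^*,s^*)/\rho$ together with $xs\ge\nu\mu\mathbf 1$. This yields
$$s^Tx^0+x^Ts^0\le\frac{2\rho n\mu_0}{\nu},\qquad \Big\|\frac{x^*}{x}+\frac{s^*}{s}\Big\|_1\le K:=\frac{2\rho^2n}{\nu^2}. \tag{11}$$
Hence $\Delta\le\sqrt n+K$. Under domination we can take $\rho=1$, which proves (i).

For (ii), choose $(x^*,s^*)\in\mathcal S^0$. By the first bound in (11), every subsequence has a further subsequence along which $(x,s)$ converges. Its limit $(\bar x,\bar s)$ lies in $\mathcal S$, since $\mu\to0$. By the second bound, $K(\bar x+\bar s)\ge x^*+s^*>0$. So, for each $i$, one of the ratios $\bar x_i/x_i$, $\bar s_i/s_i$ is zero and the other tends to $1$. Using $(\bar x,\bar s)$ in the definition of $\Delta$ gives $\Delta\to0$ along this subsequence, and (ii) follows. □

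Since $\mathcal V_\alpha\subset\mathcal N_{1/2}$, these lemmas apply to both algorithms.

**Lemma 3.4.** *Consider the predictor steps of SPC or LPC.*

*(i) If the start is feasible or dominates a solution, and $\|\eta\|=O(n)$, then $\|z\|=O(n^2)$.*

*(ii) Let $\mathcal S^0\ne\emptyset$. Suppose that, in an infinite run, every predictor step has $\|\eta\|\le\delta$ and starts from a point of $\mathcal N_{\nu'}$ with a fixed margin $m>0$. Then*
$$\limsup\|z\|\le(\delta+\delta^2/\sqrt8)/\nu'.$$

*Proof.* For (i), use (7) and Lemma 3.1 if the start is feasible, and (10) and Lemma 3.3(i) otherwise.

In (ii), $z$ is bounded by (10) and Lemma 3.3(i). By (9), $\theta^a$ is bounded away from zero, so $\mu_k\to0$. Then $\Delta\to0$ by Lemma 3.3(ii), and we pass to the limit in (10). □

### 3.3. Small neighborhoods: proof of Theorem 2.1.

**Centering step.** Lemma 3.1 applies with $\|f\|\le\alpha(1+\epsilon_c)$ and $w\ge(1-\alpha)\mathbf 1$. It gives
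$$\|\eta\|+\|z\|\le\alpha\Big(\epsilon_c+\frac{\alpha(1+\epsilon_c)^2}{\sqrt8\,(1-\alpha)}\Big)\le\frac\alpha2 .$$
Indeed, the bracket increases with $\alpha$ and $\epsilon_c$. It is below $0.499$ at $(\alpha,\epsilon_c)=(1/2,1/12)$, and below $0.435$ at $(1/4,1/4)$.

By (8), the corrector stays in $\mathcal V_\alpha$ and ends in $\mathcal V_{\alpha/2}\subset\mathcal N_{3/4}$. Its endpoint has margin $m=\alpha/2$.

**Polynomial convergence.** In case (i), $\|\eta\|\le\alpha/4\le\sqrt n/4$. Lemma 3.1 and (7), with $\nu=3/4$, give $\|z\|\le25n/(12\sqrt8)<n$. The value $\theta=\frac13\sqrt{\alpha/n}\le\frac14$ satisfies (9), because $\alpha/16+\alpha/9<3\alpha/8$.

In case (ii), take $\theta=c/n$ with $c\le1/2$. By Lemma 3.4(i), the left side of (9) is $O(c+c^2)$, while the right side is at least $\alpha/4$. A small constant $c$ therefore works.

**Asymptotic linear convergence.** Apply Lemma 3.4(ii) with $\delta=\epsilon_a\alpha$ and $\nu'=3/4$. Since $\alpha\le1/2$,
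$$\limsup\|z\|\le\epsilon_a\alpha\Big(\frac23\cdot2+\frac13\cdot\frac{\epsilon_a}{\sqrt2}\Big)\le\epsilon_a\alpha\sqrt{4+\epsilon_a^2/2},$$
because $2$ and $\epsilon_a/\sqrt2$ are both at most the square root. By (3), the value $\theta=1-\beta$ satisfies (9) for all large $k$. Finally, for $\beta=1/2$ and $\epsilon_a\le1/5$, the left side of (3) is below $0.41$ and the right side is $1/2$. □

### 3.4. Large neighborhoods: proof of Theorem 2.2.

**Centering step.** Let $0\le\theta\le\theta^c$. The entries of $(1-\theta)w+\theta\mathbf 1$ lie in $[\nu+\theta/2,\ \nu^{-1}-\theta/2]$. By (4),
$$\|\eta+\theta z\|_\infty\le\tfrac14+\tfrac12\|\eta\|_\infty\le\tfrac38 .$$
So, by (8), the corrector stays in $\mathcal N_\nu$ and ends with margin $\theta^c/8$.

To bound $\theta^c$, note that $f=\mathbf 1+\eta-w$ satisfies $|f_i|\le\max\{5/4,w_i\}$, whence $f_i^2/w_i\le25/(16\nu)$. Lemma 3.1 gives $\|z\|_\infty\le25n/(64\nu)$, and (4) gives $\theta^c\ge8\nu/(25n)$. We may therefore take
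$$m=\frac{\nu}{25n}.$$

**Polynomial convergence.** In case (i), $\|\eta\|\le\sqrt n/4$. Lemma 3.1 and (7) give $\|z\|_\infty\le25n/(64\nu)$ for the predictor as well. The value $\theta=\nu/(10n)\le1/20$ satisfies (9), because $\frac1{40}+\frac1{256}<\frac{19}{20}\cdot\frac1{25}$.

In case (ii), $\|\eta\|_\infty=O(\sqrt n)$ and $\|\eta\|=O(n)$. Take $\theta=cn^{-3/2}$ with $c\le1/2$. By Lemma 3.4(i), the left side of (9) is $O((c+c^2)/n)$, while the right side is at least $\nu/(50n)$. Again a small constant $c$ works.

**Asymptotic linear convergence.** Let $\delta$ be the right side of (5), and put $T=(1-\beta)\delta=\nu^2\beta/(40n)\le1/160$. Take $\theta=1-\beta$. By Lemma 3.4(ii), the upper limit of the left side of (9) is at most
$$\frac T\nu\Big(\nu+1+\frac T{\sqrt8}\Big)<\frac{8T}{5\nu}=\beta m .$$
Hence $\theta^a\ge1-\beta$ for all large $k$. The last assertion follows from $\|\eta\|\le\sqrt n\,\|\eta\|_\infty$. □

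## 4. A counterexample in large neighborhoods.

The proof of Lemma 3.12 in [2] treats an orthogonal projection as a contraction for the maximum norm. A projection can in fact enlarge that norm by a factor of order $\sqrt n$. We show that this loss is real, using two blocks of variables. In the first, the corrector errors keep $\theta^c$ of order $1/n$. In the second, a very small predictor error undoes the corrector.

**Proof of Proposition 2.3.** Let $a\in\mathbb R^{M^2}$ have $M(M+1)/2$ entries equal to $1/M$, and all others equal to $-1/M$. Then $\mathbf 1^Ta=\|a\|=1$. In $\mathbb R^{M^2+1}$, set
$$p=(-1,a),\qquad q=(1,a),\qquad b=(\tfrac12,1,\dots,1),$$
so that $p^T\mathbf 1=p^Tq=0$. Write $x=(x_I,x_{II})$ and $s=(s_I,s_{II})$, and impose the $n$ linear equations expressing
$$x_I\in\mathbf 1+\mathbb Rp,\qquad x_{II}\in b+\mathbb Rp,\qquad p^Ts_I=p^Ts_{II}=0 .$$
Condition (1) holds with equality, and $x=(\mathbf 1,b)$, $s=0$ is a strictly complementary solution.

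Put $\kappa=M/10\ge1$ and $t=1/(8\kappa^2)\le1/8$. With $\sigma=(-1)^k$, the $k$th iterate will be
$$\mu=2^{-k},\qquad x_I=\mathbf 1-\frac{\sigma t\kappa}2p,\qquad \frac{s_I}\mu=\mathbf 1-\frac{\sigma t\kappa}2q,\qquad x_{II}=b,\qquad \frac{s_{II}}\mu=\mathbf 1. \tag{12}$$
This point is feasible, and it lies in $\mathcal N_{1/2}$ because $t\kappa/2\le1/16$. We specify directions satisfying $Qu+Rv=0$, and read off their errors from (2).

*Corrector.* Take $(u_I,v_I/\mu)=\sigma\kappa(p,q)$ and $(u_{II},v_{II}/\mu)=(p/4,q)$. Then
$$\eta_I=\sigma\kappa\Big(1-\frac t2\Big)(p+q)-\Big(1-\frac t4\Big)\frac{pq}8,\qquad \eta_{II}=\Big(-\frac14,\ \frac54a\Big).$$
The first entry of $\eta_I$ has modulus at most $1/8$, and the others at most $1/5+1/(8M^2)$. Thus $\|\eta\|_\infty=1/4$. Since $\|uv\|_\infty/\mu=\kappa^2$, rule (4) gives $\theta^c=t$. The step reverses the sign $\sigma$ in the first block, and leads to $x_{II}=b+tp/4$ and $s_{II}/\mu=\mathbf 1+tq$.

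*Predictor.* At this new point, take $(u_I,v_I)=(0,-s_I)$ and $(u_{II},v_{II})=(-tp/2,\,-s_{II}-\mu tq)$. Then
$$\eta_I=0,\qquad \eta_{II}=t\Big(\frac34t,\ -\frac32a-\frac34ta^2\Big).$$
Using $M\ge10$ and $n\le2.02M^2$, we obtain
$$\|\eta\|_\infty\le2t/M=25/M^3\le72n^{-3/2}.$$

Along this step, $x_I$ and $s_I/((1-\theta)\mu)$ are constant. With $\zeta=t(1-2\theta)$, the second block becomes
$$x_{II}(\theta)=b+\frac\zeta4p,\qquad \frac{s_{II}(\theta)}{(1-\theta)\mu}=\mathbf 1+\frac{\zeta}{1-\theta}q .$$
For $0\le\theta\le1/2$ we have $0\le\zeta\le\zeta/(1-\theta)\le1/8$. So all entries of $w_{II}$ are at most $2$, and all but the first exceed $1/2$. The first entry equals
$$\frac12+\frac{\zeta(1+\theta-\zeta)}{4(1-\theta)},$$
which is at least $1/2$ for $\theta\le1/2$, and less than $1/2$ for $1/2<\theta<1$. Hence $\theta^a=1/2$. At this value $\zeta=0$, and we obtain (12) with $k+1$ in place of $k$. □

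## References

[1] J.F. Bonnans, C.C. Gonzaga: *Convergence of interior point algorithms for the monotone linear complementarity problem.* Mathematics of Operations Research 21 (1996), 1–25.

[2] J.F. Bonnans, C. Pola, R. Rébaï: *Perturbed path following interior point algorithms.* Rapport de Recherche INRIA 2745, 1995.

[3] J.F. Bonnans, F.A. Potra: *Infeasible path following algorithms for linear complementarity problems.* Rapport de Recherche INRIA, 1994, HAL inria-00074230.

[4] J. Gondzio: *Convergence analysis of an inexact feasible interior point method for convex quadratic programming.* arXiv:1208.5960, 2012.

[5] O. Güler, Y. Ye: *Convergence behavior of interior-point algorithms.* Mathematical Programming 60 (1993), 215–228.

[6] S. Mizuno: *A new polynomial time method for a linear complementarity problem.* Mathematical Programming 56 (1992), 31–43.

[7] S. Mizuno, F. Jarre, J. Stoer: *A unified approach to infeasible-interior-point algorithms via geometrical linear complementarity problems.* Preprint 213, Universität Würzburg, 1994.

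[8] S. Mizuno, M.J. Todd, Y. Ye: *On adaptive-step primal-dual interior-point algorithms for linear programming.* Mathematics of Operations Research 18 (1993), 964–981.

[9] F.A. Potra, R. Sheng: *A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming.* SIAM Journal on Optimization 8 (1998), 1007–1028.

[10] Y. Ye, K. Anstreicher: *On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP.* Mathematical Programming 62 (1993), 537–551.
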